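# Hermitian Models of Positive-real Spectral Maps and Self-concordant Barriers for Nonlinear Eigenvalue Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel functions for semidefinite optimization are evaluated at the square roots of the eigenvalues of $XS$. This nonlinear spectrum is homogeneous, and it stays in the right half-plane when $X$ and $S$ are given imaginary parts. We call spectral maps of this kind positive-real. Other examples are symplectic eigenvalues, the normalized spectra of $X^aS^b$ for $0<a,b\le1$, and the spectra of log-Euclidean means.

We prove that, on any segment of its cone, a positive-real map $\Lambda$ with $n$ components is the spectrum of an operator concave Hermitian matrix function of order $n$. We deduce a general rule for building barriers. Let $G$ be a smooth $\nu$-self-concordant barrier for the cone, and let $f$ be a smooth symmetric $\vartheta$-self-concordant barrier for an upward closed convex set without lines. Then $G+11f\circ\Lambda$ is a $(\nu+11\vartheta)$-self-concordant barrier. Neither separability nor operator convexity of $f$ is needed.

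In particular, every nonempty open convex set of positive definite pairs $(X,S)$ of order $n$ that is invariant under primal-dual scaling has optimal barrier parameter between $2n$ and $13n$.

**Keywords** kernel function; self-concordant barrier; semidefinite optimization; spectral function; complexity bound

**2000 MR Subject Classification** 90C22; 90C51; 47A56

## 1 Introduction

Interior-point methods (IPMs) for semidefinite optimization (SDO) are often obtained from methods for linear optimization by replacing the coordinates of a vector with eigenvalues. Derbal and Kebbiche [3] did this for the kernel function

$$\psi(t)=\frac{t^2-1-\log t}{2}+\frac{e^{t^{-q}-1}-1}{2q},\qquad t>0,\ q\ge1, \tag{1}$$

in which a steep barrier term is added to a logarithmic one. The function is applied to the numbers $\sqrt{\lambda_i(XS)/\mu}$, which depend nonlinearly on two noncommuting matrices.

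This construction suggests a general question. Take a barrier term designed for vectors, evaluate it at a nonlinear spectrum, and add the logarithmic barrier. When is the sum self-concordant in the matrix variables, with constants independent of the dimension?

For the ordinary spectrum of one matrix, this is the subject of a conjecture of Tunçel. Peña and Sendov treated separable functions [19] and matrices of order two [20]. For functions of several matrices, the closest work is that of He, Saunderson and Fawzi [11]. Their criterion requires the function to be operator convex along lines. This already fails for $t^{-2}$ and for the exponential term in (1), and it excludes nonsmooth functions such as partial sums of eigenvalues. For a general convex constraint on a nonlinear spectrum, the only earlier bound on the barrier parameter that we know is the dimension, which is of order $n^2$.

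**Table 1.** Earlier Results on Barriers for Matrices of Order $n$

| Function or set | Restriction | Result | Ref |
|---|---|---|---|
| $f(\lambda(X))$ | $f$ is a separable barrier | self-concordant after multiplication by $22^2$ | [19] |
| epigraph of $\operatorname{tr}\phi(X)$ | $\phi'$ is operator monotone | parameter $O(n)$ | [2, 7] |
| epigraph of a function of $X,S\succ0$ | operator convex along lines | parameter $2n+1$ | [6, 11] |
| convex domain in $\mathbb R^N$ | contains no line | parameter $N$ | [16] |

We answer the question for all *positive-real* spectral maps (Definition 2.2). There are two main results.

- Along a segment, every such map is the spectrum of an operator concave Hermitian matrix function (Theorem 2.5).
- If $f$ is a smooth, symmetric, nonincreasing self-concordant function on an upward closed domain without lines, then $G+11f\circ\Lambda$ is self-concordant for every smooth self-concordant $G$ on the cone (Theorem 3.4).

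For the examples in the abstract, with a fixed number of matrices, every symmetric upward closed convex constraint on the spectrum therefore has a barrier with parameter $O(n)$.

Several ideas come from earlier work. Half-plane arguments for concavity go back to Epstein [4]. Hiai [13] and Huang [14] proved concavity for symmetric functions of the spectra in Lemma 2.3(a),(b). Theorem 2.5 is an analytic counterpart of the Hermitian form of the Helton–Vinnikov theorem [12]. Its proof combines a factorization of the Hermite matrix, as in [10], with the use of analytic similarities to turn a spectral radius bound into a norm bound, as in [1]. The last estimate in Theorem 3.4 is the compatibility argument of Nesterov and Nemirovskii [18]. We also need a constant-factor estimate for the ordinary spectrum. We know of no published proof for general $f$ and $n$, so one is included.

Section 2 introduces positive-real maps and constructs their Hermitian models. Section 3 contains the barrier theorem and the iteration bound. Applications follow in Section 4, and Section 5 lists some limitations.

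We write $S^n$ and $\mathbb H^n$ for the real symmetric and the Hermitian matrices of order $n$. The subscript $++$ marks their positive definite cones. The eigenvalues of $A$ are $\lambda(A)$, the identity is $I$, and $\mathbb D$ is the open unit disk. For a holomorphic matrix function we put $M^\dagger(\zeta)=M(\bar\zeta)^*$. Smooth means $C^\infty$.

## 2 The SDO Problem

Let $\mathcal P$ be the set of pairs $(X,S)\in S^n_{++}\times S^n_{++}$ that satisfy, for some $y$,

$$\operatorname{tr}(A_iX)=b_i\quad(i=1,\dots,m),\qquad \sum_{i=1}^m y_iA_i+S=C.$$

We assume that $\mathcal P$ is nonempty. The duality gap $\operatorname{tr}(XS)$ is an affine function on $\mathcal P$.

### 2.1 Proximity Functions and Self-concordance

For fixed $\mu>0$, the Nesterov–Todd scaled matrix $V$ has eigenvalues $v_i=\sqrt{\lambda_i(XS)/\mu}$. A kernel function defines the proximity function $\Psi(X,S)=\sum_i\psi(v_i)$.

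Let $f$ be a convex function on a nonempty open convex set $\Omega$, and put $\|h\|_w=(D^2f(w)[h,h])^{1/2}$. In this paper, $f$ is called *self-concordant* if it is smooth, tends to $+\infty$ at every boundary point, and satisfies

$$|D^3f(w)[h,h,h]|\le2\|h\|_w^3 .$$

It is a *$\vartheta$-barrier* if, in addition, $(Df(w)[h])^2\le\vartheta\|h\|_w^2$.

**Lemma 2.1** ([17, Chapter 5], [18]). *Let $f$ be self-concordant on $\Omega$, and let $w\in\Omega$.*

(i) *$|D^3f(w)[h_1,h_2,h_3]|\le2\|h_1\|_w\|h_2\|_w\|h_3\|_w$.*

(ii) *If $\|h\|_w<1$, then $w+h\in\Omega$ and $\|\cdot\|_{w+h}\ge(1-\|h\|_w)\|\cdot\|_w$. If $\Omega$ contains no line, then $\nabla^2f\succ0$.*

(iii) *If $w+h\in\Omega$, then $Df(w+h)[h]-Df(w)[h]\ge\|h\|_w^2/(1+\|h\|_w)$.*

(iv) *A $\vartheta$-barrier is nonincreasing along recession directions. If $h_j$ are recession directions and $\alpha_j,\beta_j>0$ satisfy $w-\beta_jh_j\notin\Omega$ and $w-\sum_j\alpha_jh_j\in\Omega$, then $\vartheta\ge\sum_j\alpha_j/\beta_j$.*

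When $\Omega$ contains no line, (ii) shows that a curve from $w$ that leaves the compact ellipsoid $\{w+h:\|h\|_w\le1/2\}$ has length at least $1/4$ in the Hessian metric. Hence every curve of finite length converges to a point of $\Omega$.

We consider points $w=(v,u)\in\mathbb R^n\times\mathbb R^k$, where $k\ge0$. A set or function is *symmetric* if it is invariant under permutations of $v$. A set is *upward closed* if it contains $(v',u)$ whenever it contains $(v,u)$ and $v'\ge v$.

### 2.2 Positive-real Spectral Maps

Let $K\subset\mathbb R^N$ be a nonempty open convex cone containing no line, and let $T=K+i\mathbb R^N$.

**Definition 2.2.** *A positive-real spectral map of order $n$ on $K$ assigns to each $x\in T$ an unordered $n$-tuple $\Lambda(x)$ of complex numbers such that:*

(P1) *the elementary symmetric functions of $\Lambda(x)$ are holomorphic on $T$;*

(P2) *every entry of $\Lambda(x)$ has positive real part;*

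(P3) *for $x\in K$ the entries are real, and $\Lambda(\tau x)=\tau\Lambda(x)$ for all $\tau>0$.*

These properties survive restriction to a linear subspace that meets $K$. In particular, Hermitian matrix variables may be restricted to be real.

**Lemma 2.3.** *The following maps are positive-real.*

(a) *$\lambda(\mathcal L_1(X^a)\mathcal L_2(S^b))^{1/(a+b)}$ for $X,S\succ0$. Here $0<a,b\le1$, and $\mathcal L_1,\mathcal L_2$ are linear maps into $\mathbb H^n$ that preserve positive definiteness.*

(b) *$\lambda(\exp(B+\sum_jc_j\log X_j))$ for $X_j\in\mathbb H^n_{++}$. Here $B\in\mathbb H^n$, $c_j>0$ and $\sum_jc_j=1$.*

(c) *The positive roots of $z\mapsto p(x-ze)$, if there are any. Here $p$ is a homogeneous hyperbolic polynomial with hyperbolicity cone $K$, and $e$ is any real vector with $p(e)\ne0$.*

(d) *$\lambda(P(x^{1/2})s)^{1/2}$ for $x,s$ in a symmetric cone, where $P$ is the quadratic representation.*

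*Proof.* Call a complex matrix $X$ accretive if $X+X^*\succ0$. These matrices form the tube over $\mathbb H^n_{++}$. Suppose that $X$ is accretive and that $\chi$ is holomorphic with positive real part on the right half-plane. Then $\chi(X)$ is accretive. This form of von Neumann's inequality follows from the Herglotz formula, because the Cayley transform of $X$ is a strict contraction.

(a) Put $Y=\mathcal L_1(X^a)$ and $Z=\mathcal L_2(S^b)$, with the maps extended complex-linearly. Taking $\chi(z)=e^{\pm i(1-a)\pi/2}z^a$ shows that the numerical range of $Y$ lies in the open sector $|\arg z|<a\pi/2$. The same holds for $Z$, with $b$ in place of $a$. If $YZr=zr$ with $r\ne0$, then

$$z=(Zr)^*Y(Zr)\big/\,\overline{r^*Zr}.$$

Thus $z\neq0$ and $|\arg z|<(a+b)\pi/2\le\pi$. The principal power $(YZ)^{1/(a+b)}$ is therefore holomorphic, and its spectrum lies in the right half-plane.

(b) Take $\chi(z)=\pi/2\pm i\log z$. The numerical range of $B+\sum_jc_j\log X_j$, and hence its spectrum, lies in the strip $|\operatorname{Im}z|<\pi/2$.

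(c) By [8], $p$ has no zero in $T$ and is hyperbolic in every direction of $K$. The first fact shows that $p(x-ze)$ has no purely imaginary root for $x\in T$. The number of roots in the right half-plane is therefore constant, and their symmetric functions are holomorphic by the argument principle. The second fact shows that the roots are real for $x\in K$.

(d) The eigenvalues of $P(x^{1/2})s$ are the roots of $\det(x)\det(s-zx^{-1})$, whose leading coefficient is $\pm1$. Elements of the tube over a symmetric cone are invertible, and their inverses lie in the tube [5, Theorem X.1.1]. Hence no root lies in $(-\infty,0]$, and principal square roots can be taken.

In all four cases (P3) is clear. □

The eigenvalues of $V$ are, up to the factor $\mu^{-1/2}$, case (a) with $a=b=1$ and identity maps. The symplectic eigenvalues of $\Gamma\in S^{2n}_{++}$ are the positive roots of $\det(\Gamma-z\,iJ)$, where $J$ is the standard symplectic matrix. They fall under (c), with $p=\det$ on $\mathbb H^{2n}$.

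### 2.3 Properties of Positive-real Spectral Maps

Definition 2.2 says nothing about eigenvectors. The next lemma constructs a matrix from the eigenvalues alone.

**Lemma 2.4.** *Let $p(\zeta,z)$ be monic of degree $n$ in $z$, with coefficients holomorphic in $\zeta\in\mathbb D$. Suppose that its roots always lie in $\mathbb D$ and are real when $\zeta$ is real. Then there is a holomorphic $M:\mathbb D\to\mathbb C^{n\times n}$ with*

$$\det(zI-M(\zeta))=p(\zeta,z),\qquad M^\dagger=M,\qquad M(\zeta)^*M(\zeta)\preceq I .$$

*Proof.* **Step 1: reductions.** Factor $p$ into monic irreducible polynomials over the field of meromorphic functions on $\mathbb D$. Away from their poles, the coefficients of a factor are elementary symmetric functions of some roots of $p$, up to sign. They are therefore bounded, and hence holomorphic. Each factor satisfies the hypotheses. By taking direct sums, we may assume that $p$ is irreducible, so that its discriminant is not identically zero.

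It is enough to treat $p(r\zeta,z)$ for each $r<1$, since Montel's theorem then gives a limit along a sequence $r\to1$. We may thus assume that the hypotheses hold for $\zeta$ in a disk of radius greater than one.

Let $C(\zeta)$ be the matrix of multiplication by $z$ modulo $p$, in the basis $1,\dots,z^{n-1}$. Let $H=(s_{j+l})_{0\le j,l<n}$, where $s_j$ is the $j$th power sum of the roots. Then $HC=(s_{j+l+1})$, and $\det H$ is the discriminant. For real $\zeta$, the matrix $C$ is real and $H$ is the Gram matrix of a real Vandermonde matrix. Therefore

$$H^\dagger=H,\qquad HC=C^\dagger H,\qquad H(\zeta)\succeq0\ \text{ for real }\zeta,\qquad \det H\not\equiv0. \tag{2}$$

**Step 2: removing the zeros of $\det H$.** Suppose that $\det H(\zeta_0)=0$ with $|\zeta_0|\le1$. By (2), $\ker H(\zeta_0)$ is invariant under $C(\zeta_0)$. It therefore contains a unit eigenvector $e$ of $C(\zeta_0)$. Put

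$$\Pi=ee^*,\qquad E=I-\Pi+(\zeta-\zeta_0)\Pi,\qquad \tilde C=ECE^{-1},\qquad \tilde H=(E^\dagger)^{-1}HE^{-1}.$$

The function $\tilde C$ is holomorphic because $(I-\Pi)C(\zeta_0)\Pi=0$. The function $HE^{-1}$ is holomorphic because $H(\zeta_0)\Pi=0$.

If $\zeta_0$ is not real, then $\tilde H$ is holomorphic away from $\bar\zeta_0$. The identity $\tilde H^\dagger=\tilde H$ gives holomorphy at $\bar\zeta_0$ as well. If $\zeta_0$ is real, then both $H\Pi$ and $\Pi H$ vanish at $\zeta_0$. Moreover, $e^*He$ vanishes there to second order, since it is nonnegative on the real axis. Again $\tilde H$ is holomorphic.

The new pair satisfies (2), and $\tilde C$ has characteristic polynomial $p$. Also

$$\det\tilde H=\frac{\det H}{(\zeta-\zeta_0)(\zeta-\bar\zeta_0)}.$$

After finitely many such replacements, $H$ is invertible on $\overline{\mathbb D}$.

**Step 3: a self-dual metric on the circle.** For a smooth positive definite matrix function $P$ on $|\zeta|=1$, define

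$$P^\vee(\zeta)=H(\zeta)^*P(\bar\zeta)^{-1}H(\zeta).$$

Since $H(\bar\zeta)=H(\zeta)^*$, we have $P^{\vee\vee}=P$. Call $P$ admissible if $C^*PC\preceq P$ on the circle. An equivalent condition is $CP^{-1}C^*\preceq P^{-1}$. If $P$ is admissible, then so is $P^\vee$, because (2) gives

$$C(\zeta)^*P^\vee(\zeta)C(\zeta)=H(\zeta)^*C(\bar\zeta)P(\bar\zeta)^{-1}C(\bar\zeta)^*H(\zeta)\preceq P^\vee(\zeta).$$

The spectral radius of $C$ is less than one. Hence $P_0=\sum_{j\ge0}(C^*)^jC^j$ is the unique solution of $P_0-C^*P_0C=I$, and it is smooth and admissible.

Let $P=P_0\#P_0^\vee$ be the matrix geometric mean. This mean is symmetric and monotone, commutes with inversion and with invertible congruences, and satisfies $C^*(A\#B)C\preceq(C^*AC)\#(C^*BC)$; see [15]. It follows that $P$ is admissible and that $P^\vee=P$.

**Step 4: factorization.** By the spectral factorization theorem [9], a smooth positive definite $P$ on the circle can be written as $P=R^*R$, where $R$ and $R^{-1}$ are continuous on $\overline{\mathbb D}$ and holomorphic in $\mathbb D$. The factor is unique up to a constant unitary matrix on the left.

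The function $\tilde R=(R^\dagger)^{-1}H$ is another such factor, since $\tilde R^*\tilde R=P^\vee=P$ on the circle. Thus $H=R^\dagger UR$ with $U$ constant and unitary. As $H(0)\succ0$, the matrix $U$ is positive definite, so $U=I$. Now put

$$M=RCR^{-1}=(R^\dagger)^{-1}(HC)R^{-1}.$$

The second expression gives $M^\dagger=M$. Admissibility of $P$ gives $M^*M\preceq I$ on the circle, and the maximum principle extends this to $\mathbb D$. □

**Theorem 2.5.** *Let $\Lambda$ be positive-real of order $n$ on $K$, and let $x\pm h\in K$. Then there is a finite measure $\Sigma$ on $[-1,1]$, with positive semidefinite values in $\mathbb H^n$, such that*

$$\Lambda(x+th)=\lambda(A(t)),\qquad A(t)=\int_{-1}^1\frac{1-t^2}{1-st}\,d\Sigma(s),\qquad -1<t<1. \tag{3}$$

*In particular, $A$ is concave in the semidefinite order, and*

$$A(t)=A_0+tA_1-t^2A_2-t^3A_3+O(t^4),\qquad -A_2\preceq A_3\preceq A_2 . \tag{4}$$

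*Proof.* For $\zeta\in\mathbb D$, the point

$$y(\zeta)=\frac12\Big(\frac{1+\zeta}{1-\zeta}(x+h)+\frac{1-\zeta}{1+\zeta}(x-h)\Big)=\frac{(1+\zeta^2)x+2\zeta h}{1-\zeta^2}$$

lies in $T$, and it lies in $K$ when $\zeta$ is real. Apply Lemma 2.4 to the monic polynomial with roots $(\ell-1)/(\ell+1)$, where $\ell$ runs through $\Lambda(y(\zeta))$. The function $Z=(I+M)(I-M)^{-1}$ has spectrum $\Lambda(y(\zeta))$ and satisfies $Z+Z^*\succeq0$ and $Z^\dagger=Z$.

Write the Herglotz representation of $Z$, with kernel $(e^{i\theta}+\zeta)/(e^{i\theta}-\zeta)$, and average it with that of $Z^\dagger$. With $s=\cos\theta$, this gives

$$Z(\zeta)=\int_{-1}^1\frac{1-\zeta^2}{1-2s\zeta+\zeta^2}\,d\Sigma(s).$$

For real $\zeta$ and $t=2\zeta/(1+\zeta^2)$, we have $x+th=\frac{1-\zeta^2}{1+\zeta^2}\,y(\zeta)$. Homogeneity now yields (3).

Finally,

$$\frac{1-t^2}{1-st}=1+st-(1-s^2)\frac{t^2}{1-st},$$

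and $t^2/(1-st)$ is operator convex on $(-1,1)$. This proves concavity. It also gives (4), with $A_2=\int(1-s^2)\,d\Sigma$ and $A_3=\int s(1-s^2)\,d\Sigma$. □

## 3 Analysis of the Barrier and the Iteration Bound

Throughout this section, $f$ is a symmetric self-concordant function on a symmetric open convex set $\Omega\subset\mathbb R^n\times\mathbb R^k$ that contains no line.

### 3.1 Three Technical Lemmas

In this subsection, norms, inner products and gradients written "grad" refer to the Hessian metric of $f$. Put $g=\nabla f(w)$. For $\alpha=e_i-e_j$, with distinct $i,j\le n$, define

$$w_\alpha=v_i-v_j,\qquad g_\alpha=g_i-g_j,\qquad a_{ij}=g_\alpha/w_\alpha .$$

By symmetry, $g_\alpha$ vanishes at $\bar w=w-\frac12w_\alpha\alpha$, and

$$a_{ij}(w)=\frac14\int_{-1}^1D^2f\big(\bar w+\tfrac s2w_\alpha\alpha\big)[\alpha,\alpha]\,ds . \tag{5}$$

Thus $a_{ij}$ extends to a smooth positive function on $\Omega$. Where $w_\alpha>0$, put

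$$y_\alpha=\frac{\alpha}{g_\alpha},\quad z_\alpha=\frac{(\nabla^2f)^{-1}\alpha}{w_\alpha},\quad \xi_\alpha=y_\alpha-z_\alpha,\quad \eta_\alpha=y_\alpha+z_\alpha,\quad \gamma_\alpha=g_\alpha w_\alpha .$$

Then $\xi_\alpha=\operatorname{grad}\log a_{ij}$ and $\eta_\alpha=\operatorname{grad}\log\gamma_\alpha$. Moreover,

$$\langle y_\alpha,z_\alpha\rangle=2/\gamma_\alpha,\qquad \|\eta_\alpha\|^2=\|\xi_\alpha\|^2+8/\gamma_\alpha . \tag{6}$$

**Lemma 3.1.** *One has $|Da_{ij}[h]|\le2a_{ij}\|h\|$ on $\Omega$.*

*Proof.* Suppose first that $w_\alpha=0$. By (5), $a_{ij}=\frac12\|\alpha\|^2$ and $Da_{ij}[h]=\frac12D^3f[\alpha,\alpha,\bar h]$. Here $\bar h$ is the average of $h$ and its image under the transposition $(i\,j)$. The transposition is an isometry at $w$, so $\|\bar h\|\le\|h\|$. Lemma 2.1(i) gives the claim.

Now let $w_\alpha>0$, and omit the subscript on $y,z,\xi,\eta,\gamma$. We must show that $\|\xi\|\le2$. Differentiation gives

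$$\begin{aligned}
D\|y\|^2[h]&=D^3f[y,y,h]-2\|y\|^2\langle y,h\rangle,\\
D\|z\|^2[h]&=-D^3f[z,z,h]-2\|z\|^2\langle z,h\rangle,\\
D\langle y,z\rangle[h]&=-\langle y,z\rangle\langle\eta,h\rangle .
\end{aligned}$$

Taking $h=\eta$ and combining these identities, we get

$$D\|\xi\|^2[\eta]=D^3f[\xi,\eta,\eta]-\|\xi\|^2\|\eta\|^2-\langle\xi,\eta\rangle^2\le\|\eta\|^2\|\xi\|(2-\|\xi\|). \tag{7}$$

Follow the flow $dw/d\tau=-\eta/\|\eta\|^2$. Along it, $\gamma(\tau)=\gamma(0)e^{-\tau}$. By (6), the speed is at most $\sqrt{\gamma/8}$. The maximal trajectory therefore has finite length and converges in $\Omega$. It cannot end in finite time, since $\gamma$ would be positive at the limit. Hence $\gamma=0$ at the limit, which means that $w_\alpha=0$ there.

If $\|\xi\|>2$ at the start, then $\|\xi\|$ increases along the flow by (7). This contradicts the first case at the limit point. The case $w_\alpha<0$ follows by exchanging $i$ and $j$. □

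For distinct $v_i,v_j,v_l$, let $b_{ijl}=(a_{ij}-a_{jl})/(v_i-v_l)$. This is the second divided difference of the data $v_i\mapsto g_i$, so it is symmetric in its indices.

**Lemma 3.2.** *One has $b_{ijl}^2\le8\,a_{ij}a_{jl}a_{li}$.*

*Proof.* We may assume that $v_i>v_j>v_l$. Let $\alpha=e_i-e_j$ and $\beta=e_j-e_l$, and put

$$r=\frac1{g_\beta w_\alpha},\quad s=\frac1{g_\alpha w_\beta},\quad d=r-s,\quad U=\sqrt{1+2/\gamma_\alpha},\quad W=\sqrt{1+2/\gamma_\beta}.$$

We have $a_{li}=(g_\alpha+g_\beta)/(w_\alpha+w_\beta)$ and $4rs=(U^2-1)(W^2-1)$. Substitution gives

$$\frac{b_{ijl}^2}{a_{ij}a_{jl}a_{li}}=\frac{d^2}{\gamma_\alpha^{-1}+\gamma_\beta^{-1}+r+s}=\frac{d^2}{\frac12(U^2+W^2)-1+\sqrt{d^2+(U^2-1)(W^2-1)}} . \tag{8}$$

Since $\alpha^T\beta=-1$,

$$d=\langle y_\alpha,z_\beta\rangle-\langle y_\beta,z_\alpha\rangle=\tfrac12\big(\langle\xi_\alpha,\eta_\beta\rangle-\langle\xi_\beta,\eta_\alpha\rangle\big).$$

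Lemma 3.1 and (6) therefore give $|d|\le2(U+W)$.

The last expression in (8) increases with $|d|$. At $|d|=2(U+W)$, the quantity under the square root equals $(UW+1)^2+3(U+W)^2$. The denominator is then at least $\frac12(U+W)^2$, so the ratio is at most $8$. □

Let $\hat\Omega=\{(A,u)\in\mathbb H^n\times\mathbb R^k:(\lambda(A),u)\in\Omega\}$ and $\hat f(A,u)=f(\lambda(A),u)$.

We record why such compositions are smooth. Near a given point, $f$ agrees with a smooth symmetric function on $\mathbb R^{n+k}$, obtained with a symmetric cutoff. By the Glaeser–Schwarz theorem [21], that function is a smooth function of $u$ and of the elementary symmetric functions of $v$. Hence $\hat f$ is smooth. By (P1), so is $f(\Lambda(x),u)$ for every positive-real $\Lambda$.

**Lemma 3.3.** *The function $11\hat f$ is self-concordant on $\hat\Omega$. If $f$ is a $\vartheta$-barrier, then $(D\hat f)^2\le\vartheta D^2\hat f$ in every direction.*

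*Proof.* The set $\hat\Omega$ is open, and $\hat f$ tends to infinity at its boundary. It is convex because $\lambda(A+B)$ is majorized by the sum of the ordered spectra of $A$ and $B$.

By continuity and unitary invariance, it suffices to prove the differential inequalities at $A=\operatorname{diag}(v)$ with distinct $v_i$. Take a direction $(B,\dot u)$, and put $h=(B_{11},\dots,B_{nn},\dot u)$. The perturbation series of a simple eigenvalue is $v_i+th_i+t^2c_i+t^3d_i+O(t^4)$, where

$$c_i=\sum_{j\ne i}\frac{|B_{ij}|^2}{v_i-v_j},\qquad d_i=\sum_{\substack{j,l\ne i\\ j\ne l}}\frac{B_{ij}B_{jl}B_{li}}{(v_i-v_j)(v_i-v_l)}-\sum_{j\ne i}\frac{|B_{ij}|^2(h_i-h_j)}{(v_i-v_j)^2}.$$

The first three derivatives of $\hat f$ along the line are

$$Df[h],\qquad \|h\|^2+2Df[c],\qquad D^3f[h,h,h]+6D^2f[h,c]+6Df[d].$$

Collecting terms gives the known formulas (cf. [22])

$$\begin{aligned}
\hat f''&=\|h\|^2+\sum_{i\ne j}a_{ij}|B_{ij}|^2,\\
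\hat f'''&=D^3f[h,h,h]+3\sum_{i\ne j}Da_{ij}[h]\,|B_{ij}|^2+2\sum_{i,j,l\text{ distinct}}b_{ijl}B_{ij}B_{jl}B_{li}.
\end{aligned}$$

The first formula proves convexity and the assertion about $\vartheta$.

Let $W$ be the symmetric matrix with zero diagonal and off-diagonal entries $\sqrt{a_{ij}}\,|B_{ij}|$. Let $\rho$ be its Frobenius norm, and put $\sigma=\|h\|$. Then $\hat f''=\sigma^2+\rho^2$ and $\operatorname{tr}W^3\le\rho^3$. Lemmas 3.1 and 3.2 yield

$$|\hat f'''|\le2\big(\sigma^3+3\sig\rho^2+\sqrt8\,\rho^3\big).$$

Now $(\sigma^3+3\sigma\rho^2)^2\le3\big((\sigma^2+\rho^2)^3-\rho^6\big)$. By the Cauchy–Schwarz inequality,

$$|\hat f'''|\le2\sqrt{3+8}\,(\hat f'')^{3/2}. \qquad\square$$

### 3.2 Self-concordance of the Combined Barrier

**Theorem 3.4.** *Let $\Lambda$ be positive-real of order $n$ on $K$, and let $G$ be self-concordant on $K$. Let $\Omega\subset\mathbb R^n\times\mathbb R^k$ be open, convex, symmetric, upward closed and without lines. Let $f$ be self-concordant on $\Omega$, symmetric, and nonincreasing in each $v_i$. Then the set*

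$$\mathcal D=\{(x,u):x\in K,\ (\Lambda(x),u)\in\Omega\}$$

*is convex, and*

$$\Phi(x,u)=G(x)+11f(\Lambda(x),u) \tag{9}$$

*is self-concordant on $\mathcal D$.*

*If $G$ is a $\nu$-barrier and $f$ is a $\vartheta$-barrier, then monotonicity of $f$ is automatic and $\Phi$ is a $(\nu+11\vartheta)$-barrier. In both statements, $11$ can be replaced by any $c>0$ for which $c\hat f$ is self-concordant.*

*Proof.* Put $F=c\hat f$. Lemma 3.3 allows $c=11$. By Weyl's monotonicity theorem, adding $B\succeq0$ to the matrix argument preserves membership in $\hat\Omega$ and does not increase $F$. Apply Lemma 2.1(iii) to $F$ and the direction $(\tau B,0)$, divide by $\tau$, and let $\tau\to\infty$. In the local norm of $F$, this gives

$$\|(B,0)\|\le-DF[(B,0)]\qquad\text{for }B\succeq0 . \tag{10}$$

**Convexity of the domain.** The set $\mathcal D$ is open, and it is nonempty by homogeneity. Since $K$ is open, any two points of $\mathcal D$ can be written as $(x\pm\tau h,u\pm\tau\dot u)$ with $0<\tau<1$ and $x\pm h\in K$.

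Take $A(t)$ from Theorem 2.5. For $|t|\le\tau$, it dominates the corresponding convex combination of $A(-\tau)$ and $A(\tau)$. Convexity and monotonicity of $\hat\Omega$ give $(A(t),u+t\dot u)\in\hat\Omega$. Thus the segment lies in $\mathcal D$.

**The third derivative.** Fix $(x,u)\in\mathcal D$ and a direction $(h,\dot u)$. If $h=0$, the required inequalities are those for $F$. Otherwise, rescale the direction so that the local norm of $h$ with respect to $G$ equals a prescribed $\omega\in(0,1)$. Then $x\pm h\in K$. For small $t$, Theorem 2.5 gives

$$\Phi(x+th,u+t\dot u)=G(x+th)+F(A(t),u+t\dot u).$$

With the notation of (4), and with all derivatives of $F$ taken at $(A_0,u)$, put

$$Y=(A_1,\dot u),\qquad \sigma=\|Y\|,\qquad b=-2DF[(A_2,0)]\ge0 .$$

At $t=0$ we have $\Phi''=\omega^2+\sigma^2+b$ and

$$\Phi'''=G'''+D^3F[Y,Y,Y]-6D^2F[Y,(A_2,0)]-6DF[(A_3,0)].$$

By (10), $\|(A_2,0)\|\le b/2$. Since $A_2\pm A_3\succeq0$, we also have $|DF[(A_3,0)]|\le b/2$. Therefore

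$$|\Phi'''|\le2\omega^3+2\sigma^3+3\sigma b+3b\le\frac2\omega\Big(\omega^3+\sigma^3+\frac32b(\sigma+\omega)\Big).$$

The last parenthesis is the trace of the cube of

$$\begin{pmatrix}\sigma&\sqrt{b/2}\\ \sqrt{b/2}&\omega\end{pmatrix},$$

and the squared Frobenius norm of this matrix is $\Phi''$. Hence $|\Phi'''|/(\Phi'')^{3/2}\le2/\omega$. This ratio does not depend on the scaling of the direction, so we may let $\omega\to1$.

**The boundary.** The second summand in (9) is convex, since its second derivative is $\sigma^2+b$. Both summands are therefore bounded below on bounded subsets of $\mathcal D$. Let a sequence in $\mathcal D$ approach a boundary point $(\bar x,\bar u)$. If $\bar x\in\partial K$, the first summand tends to infinity. Otherwise $(\Lambda(\bar x),\bar u)\in\partial\Omega$, and the second one does.

**The parameter.** For barriers, monotonicity is Lemma 2.1(iv). Lemma 3.3 gives

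$$|\Phi'|\le\sqrt\nu\,\omega+\sqrt{c\vartheta}\,\sigma\le\sqrt{(\nu+c\vartheta)\Phi''}. \qquad\square$$

**Remark 3.5.** The term $G$ cannot be omitted. For $\Lambda(x)=x_1^{\delta}x_2^{1-\delta}$ with $0<\delta<1$ and $f=-\log$, the function $cf\circ\Lambda$ is self-concordant only if $c\ge1/\delta$.

Once $G$ is added, the nonlinearity costs nothing further. For example, $G(x)-\sum_i\log(\Lambda_i(x)-1)$ is a $(\nu+n)$-barrier whenever $G$ is a $\nu$-barrier, because $-\log\det(A-I)$ allows $c=1$.

**Corollary 3.6.** *Let $\Lambda$ and a nonempty $\Omega$ be as in Theorem 3.4, and let $K$ have a $\nu$-barrier. Then $\mathcal D$ has a barrier with parameter $\nu+11(n+k)$.*

*Proof.* The universal barrier $f(w)=\log\operatorname{vol}((\Omega-w)^\circ)$ is smooth [18] and is an $(n+k)$-barrier [16]. It is symmetric because $\Omega$ is. Apply Theorem 3.4. □

### 3.3 Complexity of the Algorithm

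Suppose that $\Phi$ is a $\bar\vartheta$-barrier as above, and that a linear function $\ell$ is to be minimized over an affine section of $\overline{\mathcal D}$ that meets $\mathcal D$. We use the standard path-following scheme [17, 18] within that section.

```
Generic Algorithm
Input:
   an accuracy ε > 0;
   κ₀ > 0 and a point z at which κ₀ℓ + Φ has Newton decrement ≤ 1/9;
   the parameter ϑ̄ of Φ;
begin
   κ := κ₀;
   while 2ϑ̄/κ > ε do
      κ := (1 + 1/(8√ϑ̄)) κ;
      z := z + (Newton step for κℓ + Φ at z);
   end
end
```

**Theorem 3.7.** *From the stated starting point, and for $\varepsilon<2\bar\vartheta/\kappa_0$, the algorithm finds a feasible point with objective error at most $\varepsilon$ in at most*

$$\Big\lceil9\sqrt{\bar\vartheta}\,\log\frac{2\bar\vartheta}{\kappa_0\varepsilon}\Big\rceil$$

*Newton steps.*

*Proof.* Put $\theta=1/(8\sqrt{\bar\vartheta})\le1/8$. After an update of $\kappa$, the decrement is at most $(1+\theta)/9+\theta\sqrt{\bar\vartheta}\le1/4$. By [17, Sections 5.2–5.3], a Newton step turns a decrement $\delta<1$ into at most $(\delta/(1-\delta))^2$, and a decrement of at most $1/9$ implies an objective error of at most $2\bar\vartheta/\kappa$. The bound $1/9$ is therefore maintained. The count follows from $\log(1+\theta)\ge1/(9\sqrt{\bar\vartheta})$. □

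## 4 Applications

For pairs of matrices of order $n$, we take $G=-\log\det X-\log\det S$, so that $\nu=2n$.

We first consider constraints that do not depend on the primal-dual scaling

$$(X,S)\mapsto(DXD^T,\,D^{-T}SD^{-1}),\qquad \det D\ne0. \tag{11}$$

**Theorem 4.1.** *Every nonempty open convex set $\mathcal N\subset S^n_{++}\times S^n_{++}$ that is invariant under (11) has a $13n$-barrier. No barrier for $\mathcal N$ has parameter less than $2n$.*

*Proof.* Let $\Omega=\{v:(\operatorname{diag}v,\operatorname{diag}v)\in\mathcal N\}$. Nesterov–Todd scaling followed by an orthogonal diagonalization shows that

$$\mathcal N=\{(X,S):\lambda(XS)^{1/2}\in\Omega\}.$$

The set $\Omega\subset\mathbb R^n_{++}$ is open, convex and symmetric. A diagonal scaling replaces the $i$th pair of diagonal entries by $(\tau v_i,v_i/\tau)$. Averaging the results for $\tau$ and $1/\tau$ shows that $\Omega$ is upward closed. Corollary 3.6 now gives the parameter $2n+11n$.

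For the lower bound, restrict a barrier to diagonal pairs. Its domain lies in $\mathbb R^{2n}_{++}$ and contains $[L_0,\infty)^{2n}$ for some $L_0$. Apply Lemma 2.1(iv) at $(L,\dots,L)$, with the $2n$ unit vectors, $\beta_j=L$ and $\alpha_j=L-L_0$. Then let $L\to\infty$. □

**Example 4.2 (kernel neighborhoods).** Let $\psi(t)=\frac12(t^2-1)+\psi_b(t)$, with $\psi_b$ convex and nonincreasing on $(0,\infty)$. The inequality $\Psi<\tau$ reads

$$\sum_i\psi_b(v_i)<u,\qquad u=\tau+\frac n2-\frac{\operatorname{tr}(XS)}{2\mu},$$

and $u$ is affine on $\mathcal P$. By Corollary 3.6, every nonempty neighborhood $\{(X,S)\in\mathcal P:\Psi<\tau\}$ has a $(13n+11)$-barrier. The parameter is independent of $\psi$, $\tau$ and $\mu$. By Lemma 2.3(d), the same holds over any symmetric cone of rank $n$.

The proximity function of (1) is itself of the form (9). To see this, put $s=t^{-q}$ and $\chi(t)=-\frac14\log t+(e^{s-1}-1)/(2q)$. Then $\chi$ is decreasing, and

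$$\begin{aligned}
t^2\chi''&=\tfrac14+\tfrac12e^{s-1}\big(qs^2+(q+1)s\big)\ge\tfrac14\max(1,s)^2,\\
t^3|\chi'''|&=\tfrac12+\tfrac12e^{s-1}\big(q^2s^3+3q(q+1)s^2+(q+1)(q+2)s\big)\le(qs+2q+2)\,t^2\chi'' .
\end{aligned}$$

Hence $|\chi'''|\le2(3q+2)(\chi'')^{3/2}$, so $f=(3q+2)^2\sum_i\chi(v_i)$ is self-concordant. On $\mathcal P$, the function $\Psi$ differs from $\frac18G+\sum_i\chi(v_i)$ by an affine function. Thus $11(3q+2)^2\Psi$ is self-concordant on $\mathcal P$. The logarithm in (1) supplies the term required by Remark 3.5.

**Example 4.3 (concave functions of a spectrum).** Let $\phi$ be symmetric, concave and nondecreasing on $\mathbb R^n_{++}$. It need not be smooth. For $0<a,b\le1$, the set

$$\big\{(X,S,u):X,S\in\mathbb H^n_{++},\ u<\phi\big(\lambda(X^aS^b)^{1/(a+b)}\big)\big\}$$

has a $(13n+11)$-barrier by Corollary 3.6. The same parameter works for $\phi$ applied to the symplectic eigenvalues of $\Gamma\in S^{2n}_{++}$, with $G=-\log\det\Gamma$. For the log-Euclidean mean of $r$ matrices, the parameter is $(r+11)n+11$.

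With a fixed number of matrices, the factor $\sqrt{\bar\vartheta}$ in Theorem 3.7 is $O(\sqrt n)$ in all these cases. The dimension bound [16] gives a factor of order $n$.

**Example 4.4 (an explicit nonseparable barrier).** Let $1\le l<n$ and $v>0$. The sum of the $l$ smallest $v_i$ exceeds $u$ exactly when there are $\tau$ and $y$ with

$$y_i>0,\qquad y_i>\tau-v_i,\qquad l\tau-\sum_iy_i>u .$$

For fixed $(v,u)$, the set of such $(\tau,y)$ is bounded. Minimizing a barrier over bounded fibers gives a barrier for the projection with the same parameter [18, Proposition 5.1.5]. Therefore

$$f(v,u)=\min_{\tau,y}\Big\{-\log\Big(l\tau-\sum_iy_i-u\Big)-\sum_i\big(\log v_i+\log y_i+\log(y_i+v_i-\tau)\big)\Big\}$$

is a symmetric $(3n+1)$-barrier. It is smooth by the implicit function theorem. For every positive-real $\Lambda$ and every $\nu$-barrier $G$, formula (9) gives a $(\nu+33n+11)$-barrier for the corresponding constraint on $\Lambda(x)$. Evaluating $f$ requires only a convex minimization in $n+1$ scalar variables.

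## 5 Concluding Remarks

We have shown that a half-plane condition on a nonlinear spectrum is enough to carry smooth symmetric monotone barriers from vectors to matrix variables. The condition concerns only the eigenvalues. The Hermitian matrices needed in the analysis are constructed from it, one segment at a time.

Our bounds count Newton steps, and we report no numerical experiments. The universal barrier in Corollary 3.6 can be expensive to evaluate, so an explicit $f$ is preferable when one is available. We do not claim that the factor $11$ is optimal.

Two questions remain. The first is whether $2n$ is always attainable in Theorem 4.1. The second concerns spectra such as that of $X^aS^{-b}$ with $1\le a\le2$ and $0<b\le1$. These fall outside Definition 2.2, and it would be useful to have an analogue of Theorem 3.4 for them.
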